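\documentclass[runningheads]{llncs}

\usepackage{amsmath,amssymb}
\usepackage{tikz}
\usepackage{bm}
\newcommand{\G}{\mathcal{G}}
\newcommand{\calO}{\mathcal{O}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\Play}{\mathit{Play}}
\newcommand{\Inf}{\mathit{Inf}}
\newcommand{\out}{\mathrm{out}}
\newcommand{\Obj}{\mathrm{Obj}}
\newcommand{\Hid}{\mathrm{Hid}}
\newcommand{\Lim}{\mathrm{Lim}}
\newcommand{\Pat}{\mathrm{Pat}}
\newcommand{\Free}{\mathrm{Free}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\ans}{\mathrm{ans}}
\newcommand{\lit}{\mathrm{lit}}
\newcommand{\miss}{\mathrm{miss}}
\newcommand{\Muller}{\mathrm{Muller}}
\newcommand{\Winnable}{\mathrm{Winnable}}
\newcommand{\Knw}{\mathit{knw}}
\newcommand{\PW}{\mathsf{pw}}
\newcommand{\PG}{\mathsf{pg}}
\newcommand{\PGW}{\mathsf{pgw}}
\newcommand{\NEXP}{\mathsf{NEXPTIME}}

\title{Maximizing Indistinguishability among All Muller Objectives
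Is NEXPTIME-Complete When Plays Are Observed}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Maximizing Indistinguishability among Muller Objectives}
\authorrunning{}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Nakanishi, Takata and Seki model the privacy of a user by a game on a graph
in which her winning objective is the secret.
For a given list $\calO$ of Muller objectives, they decide whether she can
keep an adversary from ruling out any member of $\calO$,
in several cases in polynomial time.
We ask for the largest such $\calO$.
We take all Muller objectives as candidates, and let the adversary
reason from the play and from whether the user wins.
The best strategy then gives away exactly $\lambda$ bits, where $\lambda$ is
the least number of sets of infinitely visited vertices
to which the user can confine the game.
This is also exactly what an adversary who is a player can extract by repeated play.
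We prove that deciding $\lambda\le k$, for $k$ in binary, is $\NEXP$-complete,
although the input is only an explicit two-player graph and a number.
On $n$ vertices we always have $1\le\lambda<2^n$, and we show that
approximating $\lambda$ within $2^{n^{1-\varepsilon}}$ is $\NEXP$-hard
for every $\varepsilon>0$.
We also construct graphs on which strategies with subexponential memory
give away exponentially many times more bits than necessary.
\end{abstract}

\section{Introduction}

A secret is well protected when many other secrets would explain
what an adversary has seen.
The number of these alternatives is a common measure of privacy,
as in $k$-anonymity~\cite{Sw02}.
Nakanishi, Takata and Seki~\cite{NTS23} brought this view to games on graphs,
where the secret is the winning objective of a player, the \emph{user}.
They call a strategy $\calO$-indistinguishable (an $\calO$-IS) if no play
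consistent with it lets the adversary discard a member of the set $\calO$ of objectives.
For explicitly listed Muller objectives, they prove that the existence of an
$\calO$-IS is decidable, and that the existence of a winning $\calO$-IS
is decidable in polynomial time.

Their motivation is a user who wants to maximize indistinguishability.
Their algorithms, however, receive $\calO$ as input.
In this paper, we determine what it costs to go from testing a given $\calO$
to finding the size of the largest one.
The candidates are all Muller objectives, and the adversary sees the play.
Call the set of vertices that a play visits infinitely often its \emph{limit set}.
The problem turns out to be governed by one number:
\[
 \lambda(\G)=\text{the least number of limit sets that a strategy of the user
 allows in the arena $\G$.}
\]
If the adversary reasons from the play and the winners, the largest $\calO$
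with an $\calO$-IS contains a $2^{-\lambda(\G)}$ fraction of the candidates.
The conclusion of \cite{NTS23} proposes studying an adversary who is himself a player.
We observe that such an adversary, reasoning in the same way, extracts exactly
$\min(r,\lambda(\G))$ bits from $r$ plays.
Our main results are the following lower bounds,
where $n$ is the number of vertices and $\varepsilon>0$ is arbitrary.
\begin{itemize}
\item Deciding $\lambda(\G)\le k$, for $k$ in binary, is $\NEXP$-complete.
  Hence no polynomial-time algorithm exists, unconditionally.
  For $k$ in unary the problem is $\mathsf{NP}$-complete.
\item Every strategy is within a factor $2^n$ of $\lambda(\G)$.
  Yet it is $\NEXP$-hard to approximate $\lambda(\G)$ within
  $2^{n^{1-\varepsilon}}$, or to find the first move of a strategy
  that is within this factor.
\item There are a constant $c>0$ and arbitrarily large arenas in which every strategy with
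  at most $2^{cn}$ memory states misses $\lambda(\G)$ by a factor of at least $2^{cn}$.
\end{itemize}

The difficulty in proving these bounds is that the input has no winning condition,
so a reduction cannot declare that a player who cheats loses.
We replace winning and losing by counting.
Vertices that the adversary may visit or skip multiply the number of limit sets.
If the user can also reach such a vertex, she cancels its factor
by visiting it infinitely often herself.
These two effects let us attach exponentially large and exponentially small weights
to limit sets, and with such weights we simulate a two-prover proof system.

\paragraph*{Related work}
The closest work is \cite{NTS23}, from which we take the model.
It has a journal version~\cite{NTS24}, whose full text we have not consulted;
our comparisons are with \cite{NTS23}.
We know of no earlier complexity result on maximizing $\calO$ or on the number $\lambda(\G)$.
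Other ways of hiding information in games and planning include
opacity games~\cite{MPB11}, synthesis with hidden signals~\cite{KLS24} and
goal obfuscation~\cite{KSK18}.
In those models the observer sees only part of the play, whereas here he sees all of it.

Muller games are solvable in polynomial time when the winning sets are
listed~\cite{Ho08}, and are $\mathsf{PSPACE}$-complete for the usual succinct
descriptions~\cite{HD05}.
The memory needed to win them is characterized in \cite{DJW97}.
In those results the condition is given, while $\lambda(\G)$ is the size of a
smallest condition that the user can win.

Our reduction borrows two known ideas.
Exposing an inconsistent player by the presence of both literals of a variable
in the limit set is standard in hardness proofs for infinite games~\cite{EJ88,HD05}.
Reading short lists of answers of two provers from a cheap solution is standard in
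hardness of approximation~\cite{LY94,ABSS97}.
We use the PCP theorem for $\NEXP$~\cite{BFL91,ALMSS98} and
the parallel repetition theorem~\cite{Ra98} as black boxes.

\paragraph*{Outline}
Section~\ref{sec:prel} fixes notation and states the known results that we use.
Section~\ref{sec:concept} relates $\lambda(\G)$ to indistinguishability
and to an adversary who plays.
Section~\ref{sec:results} shows how to simulate weights and then proves the lower bounds.
Section~\ref{sec:conclusion} concludes.

\section{Preliminaries}\label{sec:prel}

Indistinguishability is required against all behaviors of the players other than the user,
so we merge them into one player, the \emph{adversary}.

\begin{definition}
A game arena is a tuple $\G=(V,V_p,v_0,E)$, where $(V,E)$ is a finite directed graph
in which every vertex has a successor, $v_0\in V$ is the initial vertex, and
$V_p\subseteq V$ is the set of vertices of the user $p$.
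The other vertices belong to the adversary.
\end{definition}

\paragraph*{Play and strategy}
A \emph{play} is an infinite path from $v_0$, and $\Play$ is the set of plays.
The \emph{limit set} $\Inf(\rho)$ consists of the vertices that occur infinitely often in $\rho$.
A \emph{strategy} of a player assigns a successor to every finite path from $v_0$
that ends in one of that player's vertices.
Unless we say otherwise, strategies are those of the user.
We write $\out(\sigma)$ for the set of plays consistent with $\sigma$.
A strategy \emph{has $M$ states} if some deterministic automaton with $M$ states
over the alphabet $V$ has the following property:
the move after a path $\pi v$ depends only on $v$ and the state reached on $\pi$.

\paragraph*{Objective}
For $\calF\subseteq 2^V$, let $\Muller(\calF)=\{\rho\in\Play\mid\Inf(\rho)\in\calF\}$.
Throughout, $\Omega$ is the set of all Muller objectives of the arena.
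Its members correspond bijectively to the subsets of $\calR=\{\Inf(\rho)\mid\rho\in\Play\}$.
A strategy $\sigma$ is \emph{winning} for $O$ if $\out(\sigma)\subseteq O$, and
$\Winnable$ is the set of $O\in\Omega$ that have a winning strategy.

\begin{theorem}[\cite{GH82,Ho08}]\label{thm:muller}
For an arena with $n$ vertices and $\calF\subseteq 2^V$, either the user has a winning
strategy for $\Muller(\calF)$ with $2^{O(n\log n)}$ states, or the adversary has a strategy
that forces a limit set outside $\calF$.
Which case holds is decidable in time polynomial in $n+|\calF|$.
\qed
\end{theorem}

\paragraph*{Two-prover games}
The next theorem is a convenient form of the PCP and parallel repetition theorems.
Read $x,y$ as questions, $a,b$ as answers, and output $1$ as rejection.

\begin{theorem}\label{thm:mip}
Let $\calL\in\NEXP$.
From a word $w$ one can compute in polynomial time a number $m\ge1$ and a Boolean circuit
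$R(x,a,y,b)$, where $x,a,y,b\in\{0,1\}^m$, with the following properties.
\begin{enumerate}
\item If $w\in\calL$, there is a function $f$ such that $R(x,f(x),y,f(y))=0$ for all $x,y$.
\item If $w\notin\calL$, there is a distribution $\mu$ on pairs $(x,y)$, both of whose
  marginals are uniform, such that for all $k\ge1$ and all maps $F,F'$ from
  $(\{0,1\}^m)^k$ to itself,
  \[
   \Pr_{(\bm x,\bm y)\sim\mu^k}
   \bigl[R(x_i,F(\bm x)_i,y_i,F'(\bm y)_i)=0\text{ for all }i\le k\bigr]\le 2^{-10k}.
  \]
\end{enumerate}
\end{theorem}
The Appendix derives this form from the published theorems.

\section{Most Indistinguishable Strategy and Leakage}\label{sec:concept}

Let $O_p\in\Omega$ be the real objective of the user.
In \cite{NTS23}, the adversary reasons from some of the play ($\mathsf p$),
the game arena ($\mathsf g$) and the winners ($\mathsf w$).
Reasoning from the arena means assuming that a user who has a winning strategy follows one.
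For the three types of information that include the play,
the candidates left by a play $\rho$ are
\begin{align*}
 \Obj_\PW(\rho)&=\{O\in\Omega\mid \rho\in O\Leftrightarrow\rho\in O_p\},\\
 \Obj_\PG(\rho)&=\{O\in\Omega\mid O\in\Winnable\Rightarrow\rho\in O\},\\
 \Obj_\PGW(\rho)&=\Obj_\PW(\rho)\cap\Obj_\PG(\rho).
\end{align*}
We restrict the candidates to the class $\Omega$ also for $\PW$,
as the examples of \cite{NTS23} do.\footnote{For $\PW$, those examples distinguish
objectives that differ only outside $\Play$. Doing so here would multiply $|\Omega|$
and the sizes of all candidate sets by the same factor.}
We do not study the fourth type, $\mathsf{gw}$, in which the play is hidden.

\begin{definition}
For a strategy $\sigma$, let
\[
 \Hid_\Knw(\sigma)=\bigcap_{\rho\in\out(\sigma)}\Obj_\Knw(\rho),
 \qquad
 \Lim(\sigma)=\{\Inf(\rho)\mid\rho\in\out(\sigma)\}.
\]
The strategy is an $\calO$-IS if $\calO\subseteq\Hid_\Knw(\sigma)$.
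It is \emph{most indistinguishable} for $\Knw$ if it maximizes $|\Hid_\Knw(\sigma)|$.
The \emph{leakage} of $\G$ is $\lambda(\G)=\min_\sigma|\Lim(\sigma)|$.
\end{definition}

\begin{proposition}\label{prop:count}
Every strategy $\sigma$ satisfies
\[
 |\Hid_\PW(\sigma)|=\frac{|\Omega|}{2^{|\Lim(\sigma)|}},
 \qquad
 |\Hid_\PG(\sigma)|=|\Omega\setminus\Winnable|+\frac{|\Omega|}{2^{|\Lim(\sigma)|}}.
\]
Hence, for $\PW$ and $\PG$ and every $O_p$, a strategy $\sigma$ is most indistinguishable
if and only if $|\Lim(\sigma)|=\lambda(\G)$.
The same holds for $\PGW$ when $O_p=\Play$.
\end{proposition}
\begin{proof}
View objectives as subsets of $\calR$.
Then $O\in\Hid_\PW(\sigma)$ if and only if $O$ and $O_p$ agree on every member of $\Lim(\sigma)$.
Also, $O\in\Hid_\PG(\sigma)$ if and only if $O\notin\Winnable$ or $\Lim(\sigma)\subseteq O$.
These two alternatives are disjoint, because in the second one $\sigma$ wins $O$.
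Finally, if $O_p=\Play$, then $\Obj_\PW(\rho)\subseteq\Obj_\PG(\rho)$, so that
$\Obj_\PGW=\Obj_\PW$.
\qed
\end{proof}

\begin{figure}[t]
\centering
\begin{tikzpicture}[>=stealth,
  usr/.style={circle,draw,minimum size=0.8cm},
  adv/.style={rectangle,draw,minimum size=0.7cm}]
 \node[usr] (v0) at (0,1.5) {$v_0$};
 \node[adv] (v1) at (-1.5,0) {$v_1$};
 \node[adv] (v2) at (1.5,0) {$v_2$};
 \draw[->] (-1.1,1.5) to (v0);
 \draw[->] (v0) to [bend right=12] (v1);
 \draw[->] (v1) to [bend right=12] (v0);
 \draw[->] (v0) to [bend right=12] (v2);
 \draw[->] (v2) to [bend right=12] (v0);
 \draw[->] (v1) to [bend right=8] (v2);
 \draw[->] (v2) to [bend right=8] (v1);
\end{tikzpicture}
\caption{An arena with leakage $2$. The user owns only $v_0$.}
\label{fig:mask}
\end{figure}

\begin{example}\label{ex:mask}
The arena in Figure~\ref{fig:mask} has four possible limit sets, so $|\Omega|=16$.
If the user always moves to $v_1$, the limit sets are
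$\{v_0,v_1\}$, $\{v_1,v_2\}$ and $\{v_0,v_1,v_2\}$, and two objectives stay hidden for $\PW$.
If she alternates between $v_1$ and $v_2$, the first of these limit sets disappears,
and four objectives stay hidden.
This is optimal, because the adversary decides whether $v_0$ recurs.
By visiting $v_2$ herself, the user has masked his choice of whether to visit it.
\end{example}

\paragraph*{An adversary who plays}
In an \emph{interrogation of length $r$}, the game is played $r$ times with the same $O_p$.
Before each play, both players choose strategies depending on the earlier plays.
Both know the arena, and the adversary discards candidates by the rule $\PW$.
After plays $\rho_1,\dots,\rho_r$ he has \emph{learned}
$\log_2\bigl(|\Omega|/|\bigcap_i\Obj_\PW(\rho_i)|\bigr)$ bits.

\begin{proposition}\label{prop:active}
In an interrogation of length $r$, the user can ensure that at most $\min(r,\lambda(\G))$
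bits are learned.
The adversary can ensure, without knowing $O_p$, that at least this many are learned.
\end{proposition}
\begin{proof}
As in Proposition~\ref{prop:count}, the number of bits learned is the number of distinct
limit sets seen.
The user achieves her bound by repeating a strategy that attains $\lambda(\G)$.
Conversely, let $\calF$ be the family of limit sets seen so far.
If $|\calF|<\lambda(\G)$, the user cannot win $\Muller(\calF)$.
By Theorem~\ref{thm:muller}, the adversary can then force a new limit set in the next play.
\qed
\end{proof}

\section{Complexity Results}\label{sec:results}

We first work with simple arenas whose limit sets carry weights,
and show that the weights can be removed.

\begin{definition}
A \emph{questionnaire} consists of a nonempty finite set $C$ of \emph{items},
each owned by one of the players, and pairwise disjoint nonempty finite sets $D_c$
of \emph{replies} $(c\in C)$. Let $D=\bigcup_cD_c$.
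Its arena has the vertices $\{h\}\cup C\cup D$ and the edges $h\to c\to d\to h$
for $c\in C$ and $d\in D_c$.
The initial vertex $h$ belongs to the adversary, and the vertices in $D$ belong to the user.
\end{definition}
Thus in each round the adversary calls an item, and its owner picks a reply.
The \emph{pattern} of a play $\rho$ is the nonempty set $J=\Inf(\rho)\cap D$.
It determines the limit set $\hat J=\{h\}\cup\{c\mid J\cap D_c\ne\varnothing\}\cup J$.
Let $\Pat(\sigma)$ be the set of patterns of plays in $\out(\sigma)$.

\begin{definition}
A \emph{tariff} consists of a function $\alpha:\{h\}\cup C\cup D\to\mathbb N$ and a list
$M_1,\dots,M_s$ of subsets of $D$, in which repetitions are allowed. It defines
\[
 g(J)=\sum_{v\in\hat J}\alpha(v)-\bigl|\{j\mid J\cap M_j\neq\varnothing\}\bigr|,
 \qquad
 \cost(\sigma)=\sum_{J\in\Pat(\sigma)}2^{g(J)}.
\]
Its \emph{size} is $|D|+s+\sum_v\alpha(v)$.
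\end{definition}

\begin{lemma}\label{lem:weights}
From a questionnaire and a tariff one can construct an arena $\G$ with the following
properties. The time is polynomial, and the number of vertices is linear,
in the size of the tariff.
\begin{enumerate}
\item For every strategy $\sigma$ in the questionnaire, there is a strategy $\tau$ in $\G$ with
  $|\Lim(\tau)|\le 2^s-1+2^s\cost(\sigma)$.
\item For every strategy $\tau$ in $\G$, there is a strategy $\sigma$ in the questionnaire with
  $|\Lim(\tau)|\ge 2^s-1+2^s\cost(\sigma)$.
  If $\tau$ has $M$ states, so does $\sigma$.
\end{enumerate}
\end{lemma}
\begin{proof}
We modify the arena of the questionnaire in two steps.
All new vertices belong to the adversary.

First, for every old vertex $v$, add an \emph{entry} $v^0$ and \emph{tolls}
$v^1,\dots,v^{\alpha(v)}$.
Redirect the old edges into $v$ to $v^0$.
Add the edges $v^i\to v^j$ for $i<j$ and $v^i\to v$ for all $i\ge 0$.
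On the way from $v^0$ to $v$, the adversary can thus visit any subset of the tolls of $v$.

Second, add a new initial vertex $z_0$ and \emph{masks} $z_1,\dots,z_s$,
with the edges $z_0\to h^0$ and $z_0\to z_j\to z_0$ for $j\ge1$.
For each reply $d$, replace the edge $d\to h^0$ by the edge $d\to z_0$ and
the edges $d\to z_j$ for all $j$ with $d\in M_j$.

A play that visits $h$ finitely often eventually stays in $\{z_0,\dots,z_s\}$.
Its limit set consists of $z_0$ and a nonempty set of masks.
These $2^s-1$ sets belong to $\Lim(\tau)$ for every $\tau$,
because the adversary can produce them from the start.
Call the other plays, and their limit sets, \emph{proper}.
Erasing the new vertices from a proper play with limit set $I$ gives a play of the
questionnaire with pattern $J=I\cap D$.
The set $I$ consists of $z_0$, the vertices in $\hat J$, their entries,
some of their tolls, and some masks.
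Let $\Free(J)$ consist of the tolls of the vertices in $\hat J$ and the masks $z_j$ with
$J\cap M_j=\varnothing$. Then
\[
 |\Free(J)|=s+g(J).
\]

(1) Let $\tau$ choose replies as $\sigma$ does, ignoring the new vertices.
On successive visits to a reply $d$, let it run cyclically through all successors of $d$.
A proper play of $\tau$ has a pattern $J\in\Pat(\sigma)$, and its limit set $I$ contains
every mask outside $\Free(J)$.
So $I$ is determined by $J$ and $I\cap\Free(J)$.
There are therefore at most $2^s\cost(\sigma)$ proper limit sets.

(2) Let $\mathcal P$ be the family of proper sets in $\Lim(\tau)$.
Choose a uniformly random subset $U$ of the set of all tolls and masks.
Say that $I\in\mathcal P$ \emph{fits} $U$ if $I$ and $U$ agree on $\Free(I\cap D)$.
This has probability $2^{-s-g(I\cap D)}$.
Hence the left-hand side of
\begin{equation}\label{eq:fit}
 \sum_{I\in\mathcal P\text{ fits }U}2^{s+g(I\cap D)}\le|\mathcal P|
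\end{equation}
has expectation $|\mathcal P|$, and we can fix $U$ for which (\ref{eq:fit}) holds.

Let $\sigma$ simulate $\tau$ against an adversary who behaves as follows at the new vertices.
Between $v^0$ and $v$, he visits exactly those tolls of $v$ that lie in $U$.
Before each round, he visits each mask in $U$ once and then moves from $z_0$ to $h^0$.
These insertions are fixed words, and the move of $\tau$ at a reply depends only on
that reply and its state. So the simulation needs no additional states.

A play of $\sigma$ with pattern $J$ comes from a proper play of $\tau$
whose limit set $I$ satisfies $I\cap D=J$.
In that play the user moves only finitely often to masks in $\Free(J)$,
since no reply in $J$ has an edge to them.
Thus $I$ fits $U$.
Distinct patterns give distinct sets $I$, so (\ref{eq:fit}) yields
$2^s\cost(\sigma)\le|\mathcal P|$.
\qed
\end{proof}

By Theorem~\ref{thm:muller}, applied to a smallest winnable family,
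some strategy with $2^{O(n\log n)}$ states attains $\lambda(\G)$.
Our first application of the lemma shows that exponentially many states are needed
even to come close.

\begin{theorem}\label{thm:memory}
For every $t\ge20$ there is an arena $\G$ with $O(t)$ vertices in which every strategy $\tau$
with at most $2^{t/8}$ states satisfies $|\Lim(\tau)|\ge2^t\lambda(\G)$.
\end{theorem}
\begin{proof}
For $i=1,\dots,t$, take an item $x_i$ of the adversary and an item $a_i$ of the user,
with replies $(x_i,e)$ and $(a_i,e)$ for $e\in\{0,1\}$.
Let $\alpha$ be $24$ on items, $8$ on the replies $(a_i,e)$, and $0$ elsewhere.
For all $i$ and $e$, list the set $\{(x_i,e)\}$ twelve times and the set
$\{(x_i,e),(a_i,1-e)\}$ eight times.
Then $g(J)$ is a sum of one term for each $i$, which depends on the replies in $J$ as follows:
\[
\begin{array}{l|ccc}
 &\ \text{no reply to }a_i\ &\ \text{one reply to }a_i\ &\ \text{both replies to }a_i\\ \hline
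 \text{no reply to }x_i&0&24&24\\
 \text{one reply to }x_i&4&\ 28\text{ if equal, else }36\ &36\\
 \text{both replies to }x_i\ &-16&16&24
\end{array}
\]
Let $\G$ be the arena given by Lemma~\ref{lem:weights}.

Suppose that the user answers $a_i$ with the latest reply to $x_i$, or with $0$ if there is none.
Then the term $36$ never occurs.
Of the sixteen possibilities for index $i$, two give $28$, and the others that can occur give
at most $24$.
The cost is thus at most $(3\cdot2^{28})^t$, and so $\lambda(\G)\le2^{s+1}3^t2^{28t}$.

Now let $\sigma$ be a strategy in the questionnaire with at most $2^{t/8}$ states.
For $x\in\{0,1\}^t$, let the adversary repeat the following forever:
he calls $x_1,\dots,x_t$, replying according to $x$, and then calls $a_1,\dots,a_t$.
The vector of the user's replies depends only on her state at the start of the second half.
So there are at most $2^{t/8}$ such vectors over all $x$.
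By Hoeffding's inequality, the fraction of $x$ within Hamming distance $t/4$ of
one of them is at most $2^{t/8}\exp(-t/8)\le1/2$.
For every other $x$, all $t$ terms are at least $28$, and more than $t/4$ of them are $36$.
Different $x$ give different patterns, so $\cost(\sigma)\ge2^{t-1}2^{30t}$.
By Lemma~\ref{lem:weights}(2),
$|\Lim(\tau)|/\lambda(\G)\ge\frac14(8/3)^t\ge2^t$.
\qed
\end{proof}

We now prove the main theorem.

\begin{theorem}\label{thm:gap}
Let $0<\varepsilon<1$.
Given an arena $\G$ with $n$ vertices and a number $k$ in binary, it is $\NEXP$-hard,
under polynomial-time many-one reductions, to distinguish $\lambda(\G)\le k$ from
$\lambda(\G)>2^{n^{1-\varepsilon}}k$.
\end{theorem}
\begin{proof}
Let $\calL\in\NEXP$, let $w$ be a word, and let $R(x,a,y,b)$ be the circuit of
Theorem~\ref{thm:mip}.
The user will act as both provers.
When the adversary questions only one prover, she pays for each answer she may give.
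When he questions both, she pays heavily if he can exhibit many rejecting computations of $R$.

\smallskip\noindent\emph{Step 1: the questionnaire.}
We may assume that each gate of $R$ computes a Boolean function of two distinct wires and,
by adding unused gates, that each input bit feeds some gate.
The \emph{variables} are the $4m$ input bits and the outputs of the gates.
Let $\nu$ be their number, and let $o$ be the output of $R$.
The bits of $x$ and $y$ are the \emph{question variables}.
A \emph{literal} is a variable together with a value for it.

A \emph{block} has three groups of items.
\begin{itemize}
\item Group $X$ has an item of the adversary for each bit of $x$, and an item of the user for
  each bit of $a$. The two replies to an item are the two literals of its variable.
\item Group $Y$ is defined in the same way for $y$ and $b$.
\item Group $W$ has an item of the adversary for each gate. Its four replies are the
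  assignments to the two inputs and the output of the gate that agree with its function.
\end{itemize}
Each reply \emph{shows} one or three literals.
Let $N$ be the number of replies in a block, so that $N\ge\nu$ and $N>8m$.
The questionnaire consists of $t$ disjoint copies of the block, each with its own variables.
The even number $t\ge2$ is chosen in Step~5.
Put $u=N+\lceil\log_2t\rceil$.

\smallskip\noindent\emph{Step 2: the tariff.}
Let $B=4\nu+4$ and $A=2mB+4$.
Question variables have \emph{price} $A$, and all other variables have price $4$.
A literal has the price of its variable, except that the literal $o=0$ has price $8$.
Let $\ell=m(A+4)$ be the total price of the variables of group $X$, and equally of group $Y$.
Let $L$ be the total price of all variables of a block, and put $K=A+L$.

For each nonempty set $S$ of groups, define three numbers:
\[
\begin{array}{c|ccccc}
 S&\ \{X\},\{Y\}\ &\ \{X,Y\}\ &\ \{W\}\ &\ \{X,W\},\{Y,W\}\ &\ \{X,Y,W\}\\ \hline
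 \theta_S&0&-1&5-2\ell&4-\ell&3\\
 \ans_S&m&2m&0&m&2m\\
 \lit_S&\ell&2\ell&L&L&L
\end{array}
\]
Here $\ans_S$ is the number of the user's items in these groups of one block, and $\lit_S$ is
the total price of the variables that occur in them.
Let $H$ be a set of replies of one block, all from groups in $S$. We write
\begin{itemize}
\item $\miss_S(H)$ for the number of items of the block, in groups of $S$, with no reply in $H$;
\item $\ans(H)$ for the number of replies in $H$ to items of the user;
\item $\lit(H)$ for the total price of the distinct literals shown by $H$.
\end{itemize}
The \emph{score} of $H$ is
\begin{equation}\label{eq:score}
 \varphi_S(H)=\theta_S-K\,\miss_S(H)+B\,(\ans(H)-\ans_S)-(\lit(H)-\lit_S).
\end{equation}
For a pattern $J$, let $J_i$ be its part in block $i$, and let $S(J)$ be the set of groups that
$J$ meets in at least one block. We claim that some tariff of size $O(tuN^4)$ has
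\begin{equation}\label{eq:g}
 g(J)=u\sum_{i=1}^t\varphi_{S(J)}(J_i).
\end{equation}
Put $\gamma_X=\gamma_Y=\ell-1$ and $\gamma_W=L-2\ell+4$.
The table gives $\theta_S+\lit_S=1+\sum_{T\in S}\gamma_T$ for every $S$.
Put $\beta_X=\beta_Y=2mK+mB-\gamma_X$ and $\beta_W=(\nu-4m)K-\gamma_W$.
These numbers are nonnegative, because each $\gamma_T$ is at most $K$.
If $H$ has replies to exactly $c(H)$ items, then (\ref{eq:score}) becomes
\[
 \varphi_S(H)=1+K\,c(H)+B\,\ans(H)-\lit(H)-\sum_{T\in S}\beta_T.
\]
So let $\alpha$ be $ut$ on $h$, $uK$ on items, $uB$ on replies to items of the user,
and $0$ on the other replies.
For each literal of each block, list the set of replies showing it,
with multiplicity $u$ times its price.
For each group $T$, list the set of replies of group $T$ in all blocks,
with multiplicity $ut\beta_T$.
This gives (\ref{eq:g}).
The size bound follows from $B=O(N)$, $A=O(N^2)$, $L,K=O(N^3)$ and $\beta_T=O(N^4)$.

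\smallskip\noindent\emph{Step 3: if $w\in\calL$, some strategy has cost at most $7\cdot2^{mt}$.}
Let $f$ be as in Theorem~\ref{thm:mip}.
In each block, the user remembers the latest replies, initially $0$,
to the adversary's items in groups $X$ and $Y$.
They form strings $x$ and $y$, and she replies according to $a=f(x)$ and $b=f(y)$.

Let $J$ be a pattern of this strategy, $S=S(J)$ and $H=J_i$.
We show that $\varphi_S(H)\le-1$, with two exceptions of score $0$:
$S=\{X\}$ and $H$ describes $(x,f(x))$ for some $x$, or
$S=\{Y\}$ and $H$ describes $(y,f(y))$ for some $y$.

We always have $\theta_S\le3$ and $\ans(H)-\ans_S\le2m$.
If $\miss_S(H)\ge1$, the score is at most $3-K+2mB+L=-1$.
So assume $\miss_S(H)=0$.
Then every variable counted in $\lit_S$ is shown, and $\lit(H)\ge\lit_S$.
If a question variable is shown with both values, the score is at most $3+2mB-A=-1$.
So assume that this does not happen.

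If $X\in S$, the remembered string $x$ is now eventually constant, and the part of $H$ in group
$X$ describes exactly $(x,f(x))$. The same holds for $Y$.
Hence $\ans(H)=\ans_S$ and $\varphi_S(H)\le\theta_S$.
The cases $S=\{X\}$ and $S=\{Y\}$ are the two exceptions.
Since $\ell\ge5$, we have $\theta_S\le-1$ in every other case except $S=\{X,Y,W\}$.
In that case, either some variable is shown with both values, or the shown literals
form the computation of $R$ on $(x,f(x),y,f(y))$ and so include $o=0$.
Either way $\lit(H)\ge L+4$, and the score is at most $-1$.

A block has at most $2^N$ sets of replies, and $2^{N-u}\le1/t$.
So the patterns with $S(J)=\{X\}$ cost at most $(2^m+1/t)^t\le3\cdot2^{mt}$ together,
and the same holds for $\{Y\}$.
All remaining patterns cost at most $2^{Nt}2^{-ut}\le1$ together.

\smallskip\noindent\emph{Step 4: if $w\notin\calL$, every strategy has cost above $2^{(m+1)t}$.}
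Suppose that $\cost(\sigma)\le2^{(m+1)t}$.
Bold letters denote elements of $(\{0,1\}^m)^t$, with one component for each block.
Call $J$ an \emph{$\bm x$-pattern} if $S(J)=\{X\}$, every item of group $X$ in every block
has a reply in $J$, and the replies in $J$ to the adversary's items describe exactly $\bm x$.
Say that $J$ \emph{contains} $\bm a$ if it contains all replies that describe $\bm a$.
If exactly $j$ items of the user have both replies in an $\bm x$-pattern $J$,
then $J$ contains $2^j$ vectors, and $g(J)=u(B-4)j\ge j$.

Let $\mathcal A(\bm x)$ be the set of vectors contained in some $\bm x$-pattern in $\Pat(\sigma)$.
Define $\mathcal B(\bm y)$ in the same way from group $Y$. Then
\[
 \sum_{\bm x}|\mathcal A(\bm x)|+\sum_{\bm y}|\mathcal B(\bm y)|\le\cost(\sigma)\le2^{(m+1)t}.
\]
Draw $(\bm x,\bm y)$ from $\mu^t$.
Since the marginals are uniform, $|\mathcal A(\bm x)|+|\mathcal B(\bm y)|$ has expectation
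at most $2^t$.
So with probability at least $1/2$, both sets have at most $2^{t+1}$ elements.

For $1\le j\le2^{t+1}$, let $F_j(\bm x)$ and $F'_j(\bm y)$ be the $j$th elements of
$\mathcal A(\bm x)$ and $\mathcal B(\bm y)$ in lexicographic order,
or the zero vector if there is no such element.
Fix $j$, $j'$ and a set of $t/2$ blocks.
Condition on the questions in the other blocks and apply Theorem~\ref{thm:mip}(2).
The probability that $R(x_i,F_j(\bm x)_i,y_i,F'_{j'}(\bm y)_i)=0$ in all chosen blocks
is at most $2^{-5t}$.
The union of these events has probability at most $2^{2t+2}\cdot2^t\cdot2^{-5t}\le1/4$.
We can therefore fix $\bm x$ and $\bm y$ such that
\begin{equation}\label{eq:reject}
 \bigl|\{i\mid R(x_i,a_i,y_i,b_i)=1\}\bigr|>t/2
 \quad\text{for all }\bm a\in\mathcal A(\bm x),\ \bm b\in\mathcal B(\bm y).
\end{equation}

A \emph{sweep} of a group calls each of its items once in every block.
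Let the adversary repeat the following three phases against $\sigma$.
\begin{enumerate}
\item Sweep $X$, replying according to $\bm x$, until the user's replies in one sweep form
  a vector $\bm a\in\mathcal A(\bm x)$.
\item Sweep $Y$, replying according to $\bm y$, until her replies in one sweep form
  a vector $\bm b\in\mathcal B(\bm y)$.
\item Sweep $W$ once, replying in block $i$ according to the computation of $R$ on
  $(x_i,a_i,y_i,b_i)$.
\end{enumerate}
Every execution of the first phase ends.
Otherwise the pattern of the play would be an $\bm x$-pattern in $\Pat(\sigma)$.
Some vector would be given in infinitely many sweeps of that execution, and it would be
contained in this pattern. It would then lie in $\mathcal A(\bm x)$ and end the phase.
Likewise every execution of the second phase ends.

The pattern $J$ of the play thus has $S(J)=\{X,Y,W\}$.
No item is missing, and each question variable is shown with only one value.
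Fix a pair $(\bm a,\bm b)$ that is used in infinitely many third phases, and consider block $i$.
If an item of the user has both replies in $J_i$, then $\ans(J_i)\ge2m+1$ and
$\lit(J_i)\le L+4\nu+4=L+B$, so the score is at least $3$.
Otherwise her replies in block $i$ are eventually always $a_i$ and $b_i$, and $J_i$ shows exactly
the computation of $R$ on $(x_i,a_i,y_i,b_i)$.
The score is then $3$ if the output is $1$, and $-1$ if it is $0$.
By (\ref{eq:reject}), the scores add up to at least $t$.
Hence $\cost(\sigma)\ge2^{g(J)}\ge2^{ut}>2^{(m+1)t}$, a contradiction.

\smallskip\noindent\emph{Step 5: the gap.}
Let $\G$ be the arena given by Lemma~\ref{lem:weights}, and put $k=2^{s+mt+3}$.
If $w\in\calL$, then $\lambda(\G)\le2^s+7\cdot2^{s+mt}\le k$.
If $w\notin\calL$, then $\lambda(\G)>2^{s+(m+1)t}=2^{t-3}k$.

Fix an integer $\kappa>5/\varepsilon$ and take $t=2N^\kappa$.
Then $u=O(N)$ and $n=O(N^{\kappa+5})$, so $\G$ and the binary expansion of $k$
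can be computed in polynomial time.
Since $(\kappa+5)(1-\varepsilon)<\kappa$, we have $t-3\ge n^{1-\varepsilon}$
once $N$ exceeds a constant depending on $\varepsilon$.
We ensure this by adding unused gates to $R$.
\qed
\end{proof}

\begin{theorem}\label{thm:complete}
Deciding whether $\lambda(\G)\le k$ is $\NEXP$-complete for $k$ in binary, and
$\mathsf{NP}$-complete for $k$ in unary.
The same holds for deciding whether some $\calO\subseteq\Omega$ with $|\calO|\ge2^{-k}|\Omega|$
has an $\calO$-IS for $\Knw=\PW$, a question whose answer does not depend on $O_p$.
\end{theorem}
\begin{proof}
The two questions are equivalent by Proposition~\ref{prop:count}.
For the upper bounds, guess $\calF\subseteq2^V$ with $|\calF|\le k$, and check by
Theorem~\ref{thm:muller} that the user wins $\Muller(\calF)$.
This takes time polynomial in the input length and $\min(k,2^n)$.
Hardness for binary $k$ follows from Theorem~\ref{thm:gap}.
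For unary $k$, take an undirected graph with at least one edge.
Let the adversary choose an edge and the user choose one of its endpoints,
where the play then loops forever.
The leakage of this arena is the size of a smallest vertex cover.
\qed
\end{proof}

The hardness also applies to choosing a move, where no threshold is involved.

\begin{corollary}\label{cor:move}
Let $0<\varepsilon<1$.
Given an arena $\G$ with $n$ vertices whose initial vertex belongs to the user and has two
successors, it is $\NEXP$-hard to find the first move of some strategy $\sigma$ with
$|\Lim(\sigma)|\le2^{n^{1-\varepsilon}}\lambda(\G)$.
In particular, it is $\NEXP$-hard to find the first move of a most indistinguishable strategy
for $\PW$, for $\PG$, and for $\PGW$ with $O_p$ fixed to $\Play$.
\end{corollary}
\begin{proof}
Take the arena and the numbers $k$ and $t$ of Step~5, and let $j=\log_2k+t/2$.
Build a second arena, owned entirely by the adversary, with vertices $v^0,\dots,v^j,v$.
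Its edges are $v^i\to v^{i'}$ for $i<i'$, $v^i\to v$ for all $i$, and $v\to v^0$.
It has exactly $2^j=2^{t/2}k$ limit sets.
Add an initial vertex at which the user chooses one of the two arenas.
If $w\in\calL$, choosing the second one misses the optimum by a factor of at least $2^{t/2}$.
If $w\notin\calL$, choosing the first one misses it by a factor of at least $2^{t/2-3}$.
The combined arena still has $n=O(N^{\kappa+5})$ vertices, so $t/2-3>n^{1-\varepsilon}$ for
large $N$. The first move therefore decides whether $w\in\calL$.
The last claim follows from Proposition~\ref{prop:count}.
\qed
\end{proof}

\begin{remark}
When $O_p=\Play$, every strategy is winning.
So the lower bounds also hold for winning strategies, provided that this objective is fixed
or is described briefly, for instance as the B\"uchi objective with target $V$.
The proviso matters.
If $O_p=\Muller(\calF)$ is given by listing $\calF$, then a winning strategy has
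$\Lim(\sigma)\subseteq\calF$, and the threshold problem for winning strategies is in $\mathsf{NP}$.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

When plays are observed and all Muller objectives are candidates,
the polynomial-time tests of \cite{NTS23} for a given set $\calO$
cannot be extended to the search for a largest $\calO$.
The associated threshold problem is $\NEXP$-complete, and the trivial approximation factor
$2^n$ for the leakage cannot be improved to $2^{n^{1-\varepsilon}}$ in polynomial time.
By Proposition~\ref{prop:active}, the same bounds hold for the number of bits that a
playing adversary learns in a sufficiently long interrogation.

We leave open the complexity for smaller classes of candidates,
such as B\"uchi or parity objectives.
There, different limit sets do not give independent bits,
so Proposition~\ref{prop:count} does not apply.
We also leave a gap between $2^{\Omega(n)}$ and $2^{O(n\log n)}$
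for the memory needed to attain the leakage.

\appendix
\section*{Appendix}

A \emph{two-prover game} consists of a distribution on a finite set of question pairs $(x,y)$,
finite answer sets, and a predicate on $(x,a,y,b)$.
Its \emph{value} is the largest probability of acceptance when $a$ is a function of $x$
and $b$ is a function of $y$.
Its \emph{$k$-fold repetition} draws $k$ independent pairs, gives each prover all $k$ of that
prover's questions, and accepts if all $k$ coordinates accept.
We use two published results.

\medskip\noindent\textbf{PCP theorem for $\NEXP$}
(\cite{BFL91,ALMSS98}; see \cite[Chapter~11]{AB09}).
\textit{For every $\calL\in\NEXP$ there are a constant $q$ and a polynomial-time verifier with the
following properties.
From $w$ and a random string $x$ of polynomial length, it computes $q$ positions of a binary
proof, reads these bits, and accepts or rejects.
If $w\in\calL$, some proof is accepted for every $x$.
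If $w\notin\calL$, every proof is rejected with probability at least $1/2$.}

\medskip\noindent\textbf{Parallel repetition theorem} (\cite{Ra98}).
\textit{For all $\eta>0$ and $q$ there is $c>0$ with the following property.
If a two-prover game with answers in $\{0,1\}^q$ has value at most $1-\eta$, then for every
$k\ge1$ its $k$-fold repetition has value at most $2^{-ck}$.}

\medskip
We pass from a verifier to a game by a symmetric version of the standard
construction~\cite{FRS94}. The symmetry makes both marginals uniform.

\begin{proof}[of Theorem~\ref{thm:mip}]
Let the random strings have length $m_0$, where we may assume $m_0\ge q$.
Let $\mathit{pos}(x,j)$ be the $j$th position read on $x$.
Define a game as follows.
Draw $(x,j)$ uniformly.
Then draw $(y,j')$ uniformly among the pairs with $\mathit{pos}(y,j')=\mathit{pos}(x,j)$.
The pair $(y,j')$ is uniformly distributed as well, so both questions $x$ and $y$ are uniform.
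We never need to sample this distribution efficiently.
Answers $a,b\in\{0,1\}^q$ are accepted if the verifier accepts the bits $a$ on $x$, and
$a_i=b_{i'}$ for all $i,i'$ with $\mathit{pos}(x,i)=\mathit{pos}(y,i')$.
A circuit for this predicate can be computed from $w$ in polynomial time.

If $w\in\calL$, answers read from an accepted proof are accepted for all $x$ and $y$.
Suppose that $w\notin\calL$, and that functions $f$ and $f'$ are rejected with probability $\delta$.
Form a proof by writing at each position a most frequent value of $f(x)_j$
among the pairs $(x,j)$ pointing to it.
Given the sampled position, the bits $f(x)_j$ and $f'(y)_{j'}$ are independent.
So they differ at least as often as $f(x)_j$ differs from the bit of the proof.
Thus $f(x)_j$ differs from the proof with probability at most $\delta$, and
some bit of $f(x)$ differs from it with probability at most $q\delta$.
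Moreover, the verifier rejects the bits $f(x)$ with probability at most $\delta$.
It therefore rejects the proof with probability at most $(q+1)\delta$,
which gives $\delta\ge1/(2q+2)$.

Take $c$ from the parallel repetition theorem for $\eta=1/(2q+2)$, and let $k_0=\lceil10/c\rceil$.
Let $\mu$ be the distribution of the $k_0$-fold repetition, and let $R$ output $1$ exactly
when that repetition rejects.
Put $m=k_0m_0$, and pad the answers to $m$ bits that $R$ reads only in the original places.
Property~1 holds with answers read from an accepted proof.
The probability in Property~2 is at most the value of the $k_0k$-fold repetition,
which is at most $2^{-10k}$.
\qed
\end{proof}

\end{document}
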